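\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\eop}{\hfill\rule{0.08in}{0.08in}\medskip}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Mean-Field Value Is a Lower Bound on Failed Visits in Large Bike Sharing Systems with Blind, Dispersed Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bike sharing system, a customer who meets an empty station walks on, and a rider who meets a full station rides on. When every station is chosen uniformly, mean-field theory describes a station as an $M/M/1/K$ queue, which is empty or full with probability at least $2/(K+1)$. This paper shows that the queue gives a lower bound in systems for which no mean-field description is known. We consider $N$ stations of capacity $K$ with bounded traffic and backlog per station. Search is blind (routes are drawn from a bounded number of fixed laws) and dispersed (a route passes any given station at rate $O(1/N)$). Firstly, we prove that the fractions of failed rental visits and failed return visits are at least the empty and full probabilities of the $M/M/1/K$ queue with the same visit rates, up to an error polynomially small in $N$. This allows local search, general travel times, and time-varying or state-dependent demand. The bound is attained in the limit at every load. Secondly, suppose that first choices are uniform and that customers who fail may be guided with complete information. Then the two first-visit failure probabilities add up to at least $1/(K+1)-1/(N-1)$. Finally, for $K\geq2$ and zero travel times, an explicit guidance rule attains $1/K$ as $N\rightarrow\infty$.
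\end{abstract}

\section{Introduction}

A station of a bike sharing system is called problematic when it is empty or full. Li, Chen, Fan, Xu and Ma \cite{Li} studied the probability of this event for $N$ identical stations of capacity $K$. In their model a customer makes at most $\omega$ walks in search of a bike, and a rider continues until he finds a dock. The fixed point of their mean-field equations has the form
\begin{equation}
p_{k}(\rho)=\frac{\rho^{k}}{1+\rho+\cdots+\rho^{K}},\qquad0\leq k\leq K,\label{geo}
\end{equation}
and their Section 7.5 poses the problem of minimizing a weighted sum of $p_{0}$ and $p_{K}$. Since $\rho^{k}+\rho^{K-k}\leq1+\rho^{K}$, we have
\begin{equation}
p_{0}(\rho)+p_{K}(\rho)\geq\frac{2}{K+1}.\label{two}
\end{equation}
Thus, for a given $K$, their parameters only move the system along one curve. They close by proposing general distributions, periodic demand, clusters with trucks, and information technologies as extensions. We ask how much such extensions, or a better design of the search itself, can improve on that curve. The related work falls into three groups.

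\textbf{Mean-field models:} Fricker and Gast \cite{FG} found the minimum $2/(K+1)$ for the homogeneous model, and noted that this model should intuitively be about the best one. They described search among neighboring stations as intractable and studied it by simulation. They also showed that letting riders choose the emptier of two destinations gives an exponential improvement at the fixed point. Fricker, Gast and Mohamed \cite{FGM} treated clusters. Most recently, Mohamed \cite[Theorem 1.4]{Mo} obtained the bound (\ref{two}) for the stationary point of a spatial mean-field limit, leaving open whether the stationary regime of the finite system converges to that point. \textbf{Product-form networks:} Fricker and Tibi \cite{FT} proved that stations are asymptotically independent with laws (\ref{geo}) in inhomogeneous networks whose rerouting rule preserves a product form. In all these works the lower bound comes from first identifying the law of a station as (\ref{geo}). \textbf{Comparison of queues:} Ross \cite{Ro} conjectured that fluctuating rates worsen a queue. Chang, Chao and Pinedo \cite{CCP} proved such comparisons for a finite buffer with doubly stochastic input. For overflow networks, Wong et al. \cite{Wo} placed a refined approximation between the Erlang fixed point and the exact blocking probability, in a symmetric model where the latter is given by the Erlang formula.

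This paper makes two contributions. The first is a sharp lower bound that does not require the law of a station. Let $f_{0}$ and $f_{K}$ be the long-run fractions of rental visits and return visits that fail, and let $\rho$ be the ratio of return visits to rental visits. For blind, dispersed search with bounded traffic and backlog (Assumptions (1) to (4) below) and a trip rate bounded away from zero, Theorem \ref{main} gives
\[
f_{0}\geq p_{0}(\rho)-O(N^{-1/36}),\qquad f_{K}\geq p_{K}(\rho)-O(N^{-1/36}).
\]
The stations may remain dependent as $N\rightarrow\infty$, and the system need not approach any fixed point. The main restriction is that a destination may depend on the origin only through a bounded number of classes, such as zones. We know of no earlier bound of this kind that covers local search or walking customers in the stochastic system.

The second contribution measures what information can add. If first choices are uniform, then no guidance of the customers who fail brings the limit of $f_{0}+f_{K}$ below $1/(K+2)$. With zero travel times and $K\geq2$, an explicit rule comes arbitrarily close to $1/(K+1)$. Such guidance can therefore gain a factor of two, and asymptotically in $K$ no more. The underlying inequality also bounds what trucks can do.

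Our standard tools are the basic coupling of attractive particle systems \cite{Lig}, the Harris--FKG inequality \cite{Ha,LP}, and the bounded differences inequality \cite{Mc}. The central observation is that a customer who has just met empty stations is likely, by positive correlation, to find few bikes at the next one. A potential function of the marginal distributions turns this into the exact constant.

Section 2 describes the model. Section 3 proves the bound for a virtual system with Poisson input. Section 4 controls the effect of perturbing the input, and Section 5 transfers the bound to the real system. Section 6 treats guidance and trucks. Sections 7 and 8 contain numerical values and concluding remarks.

\section{Model Description}

This section defines the class of systems and the performance measures, and checks that the class contains the model of \cite{Li}.

\medskip\noindent\textbf{Requests and Visits}

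Station $i\in\{1,\ldots,N\}$ holds $X_{i}(t)\in\{0,\ldots,K\}$ bikes. A customer starts a \emph{rental request} when he arrives. If he obtains a bike, he starts a \emph{return request} when he reaches his destination. A request has a start time $t$ and an \emph{itinerary}
\[
\xi=((i_{1},s_{1}),(i_{2},s_{2}),\ldots),\qquad0=s_{1}\leq s_{2}\leq\cdots,
\]
a finite or infinite list with finitely many $s_{n}$ in each bounded interval. Its $n$th \emph{planned visit} is to Station $i_{n}$ at time $t+s_{n}$. The planned visits are made in turn until one succeeds or the list ends. A rental visit fails at an empty station and otherwise removes a bike. A return visit fails at a full station and otherwise adds a bike. Simultaneous visits are executed in the order in which their requests were started.

\medskip\noindent\textbf{Assumptions for Blind Search}

The following conditions involve one constant $\kappa\geq1$.

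\textbf{(1) Blind itineraries:} There are at most $\kappa$ classes of requests, each consisting only of rentals or only of returns. When a request of class $d$ starts, its itinerary is drawn from a fixed law $Q_{d}$, independently of the past. The start times and classes may depend on the past in any way.

\textbf{(2) Dispersion and finite speed:} Under each $Q_{d}$, for every station $i$ and interval $I$ of length one,
\[
E\,\#\{n:i_{n}=i,\ s_{n}\in I\}\leq\frac{\kappa}{N},\qquad E\left[(\#\{n:s_{n}\in I\})^{2}\right]\leq\kappa^{2}.
\]

\textbf{(3) Bounded traffic:} The number $n$ of requests of a given class that start in an interval of length $h\leq1$ satisfies $E(n-\kappa Nh)^{+}\leq\kappa\sqrt{Nh}$.

\textbf{(4) Bounded backlog:} At each time, the expected number of requests still searching is at most $\kappa N$. So is the expected number of their planned visits in any later interval of length one.

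\medskip\noindent\textbf{Performance Measures}

The \emph{rate} of a kind of event is the limit of its expected number in $[0,t)$ divided by $Nt$. If the limits do not exist, we take them along any common sequence $t\rightarrow\infty$. Let $A$ and $B$ be the rates of return visits and rental visits actually made. Successful returns and successful rentals have the same rate $\theta$, since their numbers differ by at most $KN$. We assume $\theta>0$ and put
\[
f_{0}=1-\theta/B,\qquad f_{K}=1-\theta/A.
\]
These are the probabilities that a visit finds no bike or no dock, which is the meaning given to $p_{0}$ and $p_{K}$ in \cite[Section 7]{Li}.

\begin{Lem}
\label{covers}Consider at most $CN$ bikes, all parked initially, Poisson arrivals of rate $N\lambda(t)\leq N\lambda$, at most $\omega$ walks per customer, and persistent returns. Let the walk times be i.i.d., positive and of finite mean, and let the riding times be i.i.d. and positive. Let the station sequences of rentals and of returns be drawn from any two laws, independently of the times, with each $i_{n}$ marginally uniform. Then Assumptions (1) to (4) hold with a $\kappa$ that depends only on $\lambda$, $\omega$, $C$ and the two time distributions.
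\end{Lem}

\noindent\textbf{Proof:} Use one class of rentals and one of returns. The number of renewals in a unit interval is stochastically bounded by a fixed variable with all moments, which gives (2). At most $CN$ riders are searching, and the mean number of walkers is at most $N\lambda\omega$ times the mean walk time. The legs after the current one are independent of the past, so the same renewal bound gives (4).

For (3), the rental starts are Poisson. Attach to each arriving customer his walk times and his first riding time. For each $n\leq\omega+1$, the times at which the returns would start if the $n$th rental visits succeeded form a Poisson process of rate at most $N\lambda$. All return starts belong to these $\omega+1$ processes. Finally, a Poisson variable $P$ of mean at most $m$ has $E(P-m)^{+}\leq\sqrt{m}$. \eop

\begin{Rem}
Lemma \ref{covers} includes the model of \cite{Li}. It also includes search from a uniform first station by a random walk on any regular graph, or in a fixed spiral on a torus. The assumptions further allow zones with different demand, and prices that change the class rates according to the full state. Some dispersion of destinations is necessary. If each bike always returns to its own station, then returns never fail, and rentals fail arbitrarily rarely when rides are short.
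\end{Rem}

\section{The Virtual Poisson System}

This section assigns a score to each visit and bounds the expected total score when rentals and returns arrive as independent Poisson streams.

Fix $\rho>0$, put $\alpha=\rho^{K+1}$, and define
\[
g(u)=\frac{\alpha u}{1+(\alpha-1)u},\qquad0\leq u\leq1.
\]
The function $g$ increases from $g(0)=0$ to $g(1)=1$. With $P_{k}=p_{0}(\rho)+\cdots+p_{k}(\rho)$ and $P_{-1}=0$, let
\[
c_{+}=\sum_{k=0}^{K}p_{k}(\rho)g(P_{k}),\qquad c_{-}=\sum_{k=0}^{K}p_{k}(\rho)g(P_{k-1}).
\]
Both numbers lie in $[0,1]$. From $p_{k+1}(\rho)=\rho p_{k}(\rho)$ we get
\begin{equation}
\rho c_{+}-c_{-}=\rho\,p_{K}(\rho).\label{cpm}
\end{equation}

\begin{Lem}
\label{amgm}For any probability vector $(y_{0},\ldots,y_{K})$ with partial sums $u_{k}$ and $u_{-1}=0$,
\[
\sum_{k=0}^{K}y_{k}g(u_{k})\geq c_{+},\qquad\sum_{k=0}^{K}y_{k}g(u_{k-1})\leq c_{-}.
\]
\end{Lem}

\noindent\textbf{Proof:} For $\rho=1$ the sums equal $(1\pm\sum y_{k}^{2})/2$, and $\sum y_{k}^{2}$ is smallest at the uniform vector. For $\rho\neq1$ put $x_{k}=1+(\alpha-1)u_{k}>0$. The sums equal
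\[
\frac{\alpha}{\alpha-1}+\frac{\alpha}{(\alpha-1)^{2}}\sum_{k=0}^{K}\Big(\frac{x_{k-1}}{x_{k}}-1\Big)\quad\text{and}\quad\frac{\alpha}{\alpha-1}-\frac{\alpha}{(\alpha-1)^{2}}\sum_{k=0}^{K}\Big(\frac{x_{k}}{x_{k-1}}-1\Big).
\]
The $K+1$ ratios $x_{k}/x_{k-1}$ have product $\alpha$. By the arithmetic-geometric mean inequality, both inner sums are smallest when every ratio equals $\rho$, that is, when $y_{k}=p_{k}(\rho)$. \eop

Give a failed return visit the \emph{score} $1-c_{+}$, a successful return visit the score $-c_{+}$, and every rental visit the score $c_{-}$. The score accumulates at rate
\begin{equation}
Af_{K}-c_{+}A+c_{-}B.\label{rate}
\end{equation}
A request succeeds at most once, so its score over $\nu$ planned visits lies in $[-1,\nu]$.

Fix an integer $T\geq1$. A \emph{program} $\cP$ on $[0,T)$ consists of initial contents, finitely many \emph{old} requests that are already searching at time $0$, finitely many \emph{new} requests that start in $[0,T)$, and an order for simultaneous visits. It determines the evolution on $[0,T)$. Let $\Lambda(\cP)$ be the score collected by its new requests during $[0,T)$.

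\begin{Lem}
\label{mono}Adding a return request to a program, or deleting a rental request, does not decrease any $X_{i}(t)$.
\end{Lem}

\noindent\textbf{Proof:} Call the modified run upper and the original run lower. Call a request open in a run if it belongs to that run and has not yet succeeded. We show by induction over the planned visits that the contents are ordered, that a return open in the lower run is open in the upper run, and that a rental open in the upper run is open in the lower run.

Consider a planned return visit. If the request is open in both runs, both contents undergo the increasing map $x\mapsto\min(x+1,K)$, and a failure in the lower run forces one in the upper run. If it is open only in the upper run, only the upper content can rise. Rental visits are symmetric. \eop

A \emph{Poisson program} has deterministic initial contents and old requests. Its new requests of class $d$ form independent Poisson processes with intensities $a_{d}(t)\,dt\,Q_{d}(d\xi)$, where the functions $0\leq a_{d}\leq\kappa N$ are deterministic. By Assumption (2), the mean measure of their planned visits to any one station has a density in time bounded by
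\begin{equation}
\kappa\cdot\kappa N\cdot\frac{\kappa T}{N}=\kappa^{3}T.\label{dens}
\end{equation}

We use two facts about a Poisson process $\Pi$ with finite intensity measure $m$. The Mecke equation states that $E\sum_{z\in\Pi}H(z,\Pi-\delta_{z})=\int EH(z,\Pi)\,m(dz)$ for measurable $H\geq0$ \cite[Theorem 4.1]{LP}. The Harris--FKG inequality states that two bounded functionals have nonnegative covariance if both increase when points are added to a given measurable set and decrease when points are added to its complement \cite[Theorem 20.4]{LP}.

\begin{The}
\label{poisson}A Poisson program $\cP$ with $w$ old requests satisfies $E\Lambda(\cP)\geq-KN-w$.
\end{The}

\noindent\textbf{Proof:} Let $F_{i,k}(t)=P\{X_{i}(t)\leq k\}$ and
\[
\Phi(t)=\sum_{i=1}^{N}\sum_{k=0}^{K-1}\int_{0}^{F_{i,k}(t)}g(u)\,du\in[0,KN].
\]
An increment of $F_{i,k}$ is the expected number of moves of Station $i$ from $k+1$ to $k$, minus that from $k$ to $k+1$. By (\ref{dens}), the part due to new requests is absolutely continuous. The part due to old requests consists of finitely many jumps. Their absolute values, summed over all $i$ and $k$, total at most $w$, so they change $\Phi$ by at most $w$.

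For a visit by a new request, write $i$ for its station, $t$ for its time and $X$ for the content that it finds. The chain rule gives
\[
-KN-w\leq E\sum_{\text{successful rentals}}g(F_{i,X-1}(t))-E\sum_{\text{successful returns}}g(F_{i,X}(t)).
\]
The summand would be $g(0)=0$ at a failed rental and $g(1)=1$ at a failed return. Hence
\begin{equation}
-KN-w\leq E\sum_{\text{rental visits}}g(F_{i,X-1}(t))-E\sum_{\text{return visits}}g(F_{i,X}(t))+E\,\#\{\text{failed return visits}\},\label{chain}
\end{equation}
where only new requests are counted.

To evaluate the sum over return visits by the Mecke equation, insert one return request with planned visits $(i_{n},t_{n})$. For almost every start time, no other visit occurs at these times almost surely. Failed visits change nothing. Thus the inserted request makes its $n$th visit exactly on the event
\[
D_{n}=\{X_{i_{j}}(t_{j})=K\text{ for all }j<n\},
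\]
and it then finds $X=X_{i_{n}}(t_{n})$, where all contents are those of the system \emph{without} the inserted request. By Lemma \ref{mono}, both $\mathbf{1}_{D_{n}}$ and $g(F_{i_{n},X}(t_{n}))$ increase with the returns and decrease with the rentals. The Harris--FKG inequality and Lemma \ref{amgm} give
\[
E\left[\mathbf{1}_{D_{n}}\,g(F_{i_{n},X}(t_{n}))\right]\geq P(D_{n})\,Eg(F_{i_{n},X}(t_{n}))\geq c_{+}P(D_{n}).
\]
Sum over the $n$ with $t_{n}<T$ and integrate over the inserted request. The expected sum over return visits in (\ref{chain}) is then at least $c_{+}$ times the expected number of these visits.

For an inserted rental, the corresponding event is that all its earlier stations are empty. Its indicator has the opposite monotonicity, so the covariance is nonpositive. By Lemma \ref{amgm}, the expected sum over rental visits is at most $c_{-}$ times their expected number. The right side of (\ref{chain}) is therefore at most $E\Lambda(\cP)$. \eop

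\section{A Perturbation Bound}

In the real system the returns are caused by the rentals, so the input is not Poisson. To prepare a comparison, this section gives a deterministic bound on the effect of changing a few requests and slightly shifting the others in time.

Fix a reference program $\cP'$. Call one of its new requests \emph{$a$-crowded} if either of the following holds:
\begin{itemize}
\item it has a planned visit in $[T-a,T+a]$;
\item it and another request, old or new, have planned visits in $[0,T)$ to the same station at times differing by at most $a$.
\end{itemize}
Let $\Gamma(a)$ be the number of $a$-crowded requests. For a new request $r$ of $\cP'$, let $\nu_{r}$ be its number of planned visits in $[0,T)$.

\begin{Lem}
\label{perturb}Let $0<2h\leq\eta$, let $J=T/\eta$ be an integer, and let $L\geq1$. Suppose that $\cP$ and $\cP'$ have the same initial contents and the same old requests in the same order. Suppose that their new requests, apart from $u$ in total, are matched in pairs with equal classes, equal itineraries, and start times differing by less than $h$. Then
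\[
\Lambda(\cP)\geq\Lambda(\cP')-4LJu-R(\cP'),
\]
where
\[
R(\cP')=2L\,\Gamma(2\eta)+8LJ\,\Gamma(2h)+\frac{1}{L}\sum_{r}\nu_{r}^{2}.
\]
\end{Lem}

\noindent\textbf{Proof:} \textbf{Step One:} The common part

Remove the $2h$-crowded requests from the matching. This leaves $v_{1}$ unmatched requests in $\cP$ and $v_{2}$ in $\cP'$, with $v=v_{1}+v_{2}\leq u+2\Gamma(2h)$. Call the old requests and the remaining matched requests \emph{common}. The same planned visits of common requests fall in $[0,T)$ in both programs, and they have the same order at each station. A planned visit is omitted, fails or succeeds according to the outcomes of the earlier planned visits at its station and in its itinerary. By induction, the common requests, run alone, have the same outcomes under both timings.

\textbf{Step Two:} Discrepancies do not multiply

Compare the run of $\cP$ with the run of its common requests alone, whose contents we denote by $X_{i}^{c}$. Put
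\[
\Delta=\sum_{i}|X_{i}-X_{i}^{c}|+\#\{\text{common requests that have succeeded in exactly one run}\}.
\]
A planned visit of a common request does not increase $\Delta$. Indeed, if the request is open in both runs, then either the outcomes agree and $\Delta$ is unchanged, or the single success lowers the first term by one and raises the second by one. If it is open in just one run, a success lowers the second term by one and raises the first by at most one. An unmatched request raises $\Delta$ at most once, by one. Hence $\Delta\leq v_{1}$ throughout.

\textbf{Step Three:} Counting the affected requests

Divide $[0,T)$ into $J$ intervals of length $\eta$. Take a matched request that is not $2\eta$-crowded and whose outcomes differ in the two runs of Step Two. Charge it to the station and the interval of its first differing visit. At this visit the two contents differ, and all earlier visits of the request have failed. No other common request plans to visit that station in that interval, since $\eta+2h\leq2\eta$. So each station-interval pair is charged at most once. Moreover, either the contents differed at the start of the interval, or an unmatched request succeeded there during it. There are at most $(J-1)v_{1}+v_{1}=Jv_{1}$ such pairs.

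The same argument applies to $\cP'$. By Step One, at most $\Gamma(2\eta)+Jv$ matched pairs have different outcomes in $\cP$ and $\cP'$. Each of these pairs, and each unmatched request, contributes at most $1+\nu_{r}\leq2L+\nu_{r}^{2}/L$ to $\Lambda(\cP')-\Lambda(\cP)$. Here we set $\nu_{r}=0$ for an unmatched request of $\cP$. There are at most $\Gamma(2\eta)+2Jv$ contributions, and the result follows. \eop

\section{The Lower Bound for Blind Search}

This section proves the main result. Although the start times depend on the state, their counts in short time slots take relatively few values. We attach a Poisson program to every possible list of counts and use concentration to control all the lists together.

\begin{The}
\label{main}There is an absolute constant $c_{0}$ with the following property. Suppose that Assumptions (1) to (4) hold and $\theta>0$. Put $\rho=A/B$ and $\varepsilon=c_{0}(K+\kappa^{6})N^{-1/36}$. Then
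\[
f_{0}\geq p_{0}(\rho)-\frac{\varepsilon}{B},\qquad f_{K}\geq p_{K}(\rho)-\frac{\varepsilon}{A}.
\]
In particular, $f_{0}+f_{K}\geq2/(K+1)-2\varepsilon/\theta$.
\end{The}

\noindent\textbf{Proof:} Use the score defined by $\rho=A/B$. By (\ref{cpm}), its rate (\ref{rate}) equals $A(f_{K}-p_{K}(\rho))$. This also equals $B(f_{0}-p_{0}(\rho))$, because $A(1-p_{K}(\rho))=B(1-p_{0}(\rho))$. So it suffices to show that the score rate is at least $-\varepsilon$. The last claim then follows from (\ref{two}).

The score rate is at least $-\theta$, and $\theta\leq2\kappa^{2}$ by Assumption (3). This settles $N<2^{36}$ if $c_{0}\geq4$. Otherwise set
\[
T=\lfloor N^{1/36}\rfloor\geq2,\quad L=T^{3},\quad\eta=T^{-6},\quad J=T^{7},\quad h=T^{-13}.
\]
We show that the expected score in any window of length $T$ is at least $-O((K+\kappa^{6})N)$. Here and below the implied constants are absolute. Summing over consecutive windows then proves the theorem, since an incomplete last window has a bounded expected number of visits.

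Shift the window to $[0,T)$. Let $\mathcal{H}$ be the history before it, including the itineraries already drawn. Let $w$ be the number of old requests and $W$ the number of their planned visits in the window. Both are determined by $\mathcal{H}$, and $Ew\leq\kappa N$, $EW\leq\kappa NT$. The old requests score at least $-w$. It remains to bound $E\Lambda(\cP)$ for the program $\cP$ that is actually realized.

\textbf{Step One:} A family of Poisson programs

Divide the window into slots of length $h$. A \emph{cell} is a pair of a class and a slot, so there are at most $\kappa T^{14}$ cells. Put $M=\lfloor\kappa Nh\rfloor$. For each cell list the itineraries of its first $M$ requests, completing a short list by independent draws. When a request starts, the position that it fills is determined by the past, and its itinerary is a fresh draw. Hence the resulting array $\Xi$ has independent entries with the laws $Q_{d}$, and it is independent of $\mathcal{H}$. It has at most $\kappa^{2}TN$ entries.

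Let $m=(m_{e})$ be any deterministic vector indexed by the cells, with $m_{e}\in\{0,\ldots,M\}$. Define $\cP'_{m}$ with the real initial contents and old requests as follows. In cell $e$, start an independent Poisson number $Z_{e}$ of requests, with mean $m_{e}$, at independent uniform times in the slot. Give the first $\min(Z_{e},m_{e})$ of them the first itineraries listed for $e$, and give the others fresh itineraries. Given $\mathcal{H}$, this is a Poisson program with intensities $m_{e}/h\leq\kappa N$. The variable $U_{m}=\sum_{e}|Z_{e}-m_{e}|$ satisfies
\begin{equation}
T^{10}EU_{m}\leq\kappa T^{24}\sqrt{\kappa Nh}=\kappa^{3/2}T^{35/2}\sqrt{N}\leq\kappa^{2}N.\label{U}
\end{equation}

\textbf{Step Two:} The mean of the error term

By (\ref{dens}), the expected number of planned visits of $\cP'_{m}$ in the window, given $\mathcal{H}$, is at most $\kappa^{3}T^{2}N+W$. By the Mecke equation, each has on average at most $2a\kappa^{3}T$ planned visits of other new requests at its station within time $a$. Adding the planned visits near time $T$ gives
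\[
E[\Gamma(a)\mid\mathcal{H}]\leq2a\kappa^{3}T\,(N+\kappa^{3}T^{2}N+W).
\]
Assumption (2) and Minkowski's inequality give $E[\sum_{r}\nu_{r}^{2}\mid\mathcal{H}]\leq\kappa^{2}NT\cdot\kappa^{2}T^{2}$. Since $L\eta=LJh=T^{-3}$, we obtain
\begin{equation}
E[R(\cP'_{m})\mid\mathcal{H}]=O(\kappa^{6}N+\kappa^{3}W/T^{2}).\label{R}
\end{equation}

Fix $\mathcal{H}$. For any array $\Xi'$, build $\cP'_{m}$ from $\Xi'$, and let $Y_{m}(\Xi')$ be the mean of
\[
\Lambda(\cP'_{m})-R(\cP'_{m})-4T^{10}U_{m}
\]
over the counts $Z_{e}$, the uniform times and the fresh itineraries. Theorem \ref{poisson}, (\ref{U}) and (\ref{R}) show that, for every $m$,
\begin{equation}
E[Y_{m}(\Xi)\mid\mathcal{H}]\geq-KN-w-O(\kappa^{6}N+\kappa^{3}W/T^{2}).\label{Y}
\end{equation}

\textbf{Step Three:} A pathwise comparison

Let $d(\Xi,\Xi')$ be the number of entries in which two arrays differ, and define
\[
\Psi_{m}(\Xi)=\sup_{\Xi'}\left\{Y_{m}(\Xi')-8T^{10}d(\Xi,\Xi')\right\}.
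\]
Consider any program that uses, in each cell $e$, the first $m_{e}$ itineraries of $\Xi$, and that has $S$ further new requests in all. It can be matched with the program $\cP'_{m}$ built from $\Xi'$ so that $u\leq S+U_{m}+2d(\Xi,\Xi')$. Apply Lemma \ref{perturb}, average, and take the supremum over $\Xi'$. This shows that the score of the program is at least $\Psi_{m}(\Xi)-4T^{10}S$.

In particular $\Psi_{m}$ is finite. It is universally measurable, as its strict upper level sets are projections of Borel sets. By construction $\Psi_{m}\geq Y_{m}$, and changing one entry of $\Xi$ changes $\Psi_{m}$ by at most $8T^{10}$.

Let $n_{e}$ be the real number of requests in cell $e$. The real program has the above form with $m_{e}=\min(n_{e},M)$ and $S=\sum_{e}(n_{e}-M)^{+}$. Therefore
\begin{equation}
\Lambda(\cP)\geq\min_{m}\Psi_{m}(\Xi)-4T^{10}S.\label{path}
\end{equation}
Assumption (3) gives $T^{10}ES\leq\kappa T^{24}(\kappa\sqrt{Nh}+1)=O(\kappa^{2}N)$.

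\textbf{Step Four:} Concentration

If a function $\Psi$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $Ee^{s(E\Psi-\Psi)}\leq e^{s^{2}nb^{2}/8}$ for all real $s$ \cite{Mc}. For $\ell$ such functions, Jensen's inequality and optimization in $s$ give
\[
E\max_{j\leq\ell}(E\Psi_{j}-\Psi_{j})\leq b\sqrt{n\log(\ell)/2}.
\]
Apply this given $\mathcal{H}$, with $n\leq\kappa^{2}TN$, $b=8T^{10}$ and $\log\ell\leq\kappa T^{14}\log(\kappa N+1)$. The right side is
\[
O\big(\kappa^{2}T^{35/2}\sqrt{N\log N}\big)=O(\kappa^{2}N).
\]
Combining this with (\ref{Y}) and (\ref{path}), and averaging over $\mathcal{H}$, we find $E\Lambda(\cP)\geq-KN-O(\kappa^{6}N)$, as required. \eop

The bound is sharp along the whole curve. This identifies the limiting optimum of the weighted problem in \cite[Section 7.5]{Li}, for fixed $K$ and measured by visits, over all blind systems.

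\begin{Cor}
\label{frontier}Fix $K$. Consider sequences of systems with $N\rightarrow\infty$ that satisfy Assumptions (1) to (4) with $\kappa$ bounded and $\liminf\theta>0$. Every limit point of $(f_{0},f_{K})$ is coordinatewise at least $(p_{0}(\rho),p_{K}(\rho))$ for some $\rho\in[0,\infty]$. For each $\rho\in(0,\infty)$, this point is the limit of such a sequence. Hence, for $\beta_{0},\beta_{K}\geq0$, the infimum of the limiting values of $\beta_{0}f_{0}+\beta_{K}f_{K}$ is
\[
\inf_{\rho>0}\{\beta_{0}p_{0}(\rho)+\beta_{K}p_{K}(\rho)\}.
\]
\end{Cor}

\noindent\textbf{Proof:} The first claim follows from Theorem \ref{main}, with (\ref{geo}) extended continuously to $[0,\infty]$. For the second, take $\omega=0$, constant $\lambda$, independent uniform stations, exponential rides of rate $\mu$, and $\lfloor CN\rfloor$ bikes, where $C=\rho\lambda/\mu+\sum_{k}kp_{k}(\rho)$. Choose $\mu$ so large that $C<K$. Then Lemma \ref{covers} applies. By \cite[Section 3.1]{FG}, the stationary empirical distribution of the contents converges to $p(\rho)$. Thus $B=\lambda$, $A\rightarrow\rho\lambda$ and $\theta\rightarrow\lambda(1-p_{0}(\rho))$, which gives the stated limit. \eop

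\section{The Value of Information}

This section drops Assumptions (1) to (4). An operator who sees the whole system may now direct every customer whose first visit has failed, and may also move bikes by truck.

\subsection{A lower bound for all guidance rules}

We assume only that the fleet is finite, that rental requests start at a finite rate $\lambda$, that trips occur at a rate $\theta>0$, and that the first station of each request is uniform and independent of the past. The times of all events and the stations of all later visits are arbitrary. Let $q_{0}$ and $q_{K}$ be the fractions of rental requests and return requests whose first visit fails. Let $\tau$ be the number of bikes moved by truck per rental request.

\begin{The}
\label{guided}Under these assumptions, for $N\geq K+1$,
\[
q_{0}+q_{K}+\tau\geq\delta_{N}:=\frac{N-K-1}{(K+1)(N-1)}.
\]
Without trucks, $f_{0}+f_{K}\geq\delta_{N}/(1+\delta_{N})$, which tends to $1/(K+2)$ as $N\rightarrow\infty$.
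\end{The}

\noindent\textbf{Proof:} We use a multiple of Gini's mean difference,
\[
G=\frac{1}{N-1}\sum_{i<j}|X_{i}-X_{j}|.
\]
At a return visit to Station $i$, the change of $G$ plus the indicator of failure equals
\[
\frac{\#\{j\neq i:X_{j}\leq X_{i}\}-\#\{j:X_{j}>X_{i}\}}{N-1}.
\]
This holds also for $X_{i}=K$, where both sides are one. When we average over a uniform $i$, the pairs with unequal contents cancel. If $n_{k}$ stations hold $k$ bikes, the average is
\[
\frac{\sum_{k}n_{k}^{2}-N}{N(N-1)}\geq\delta_{N}
\]
by the Cauchy--Schwarz inequality. The same holds for a uniform rental visit.

Any other addition or removal of one bike lowers $G$ by at most one. Later rental visits succeed at rate $\lambda q_{0}-(\lambda-\theta)$, later return visits succeed at rate at most $\theta q_{K}$, and trucks add or remove bikes at rate $2\lambda\tau$. Since $G$ is bounded,
\[
\delta_{N}(\lambda+\theta)\leq(\lambda q_{0}+\theta q_{K})+\lambda q_{0}-(\lambda-\theta)+\theta q_{K}+2\lambda\tau.
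\]
As $\theta\leq\lambda$ and $\delta_{N}\leq1$, we obtain
\[
2\lambda(q_{0}+q_{K}+\tau)\geq\delta_{N}(\lambda+\theta)+\lambda-\theta\geq2\lambda\delta_{N}.
\]
Counting only first failures gives $f_{0}\geq q_{0}/(1+q_{0})$ and $f_{K}\geq q_{K}/(1+q_{K})$. The sum of these bounds is at least $(q_{0}+q_{K})/(1+q_{0}+q_{K})$. \eop

\begin{Rem}
\label{uniform}(1) In their mean-field model, Fricker and Gast \cite{FG} remove the problematic stations by moving $1/(K-1)$ bikes per trip. Theorem \ref{guided} shows that, as $N\rightarrow\infty$, no truck policy removes the failures with fewer than $1/(K+1)$.

(2) If there are no trucks and every visit is uniform and independent of the past, the same computation shows that at least a fraction $\delta_{N}$ of all visits fail.
\end{Rem}

\subsection{A rule that nearly attains the bound}

Let $K\geq2$. Customers arrive as a Poisson process of rate $N$, first stations are uniform, and walks and rides take no time. There are $\lfloor CN\rfloor$ bikes, where $C=(K-1)/2+\sigma$ and $0<\sigma<1$. The rule is as follows.
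\begin{itemize}
\item A customer who meets an empty station is sent to a full one. If there is none, he is sent to a station with $k$ bikes, for the least $k\in\{1,\ldots,K-1\}$ with $n_{k}>n_{k-1}$.
\item A rider who meets a full station is sent to an empty one. If there is none, he is sent to a station with $k$ bikes, for the least $k\in\{1,\ldots,K-1\}$ with $n_{k}>n_{k+1}$.
\end{itemize}
We call the second alternative in each case an \emph{exceptional} move. The required $k$ exists for large $N$. Otherwise the mean content would be at most $(K-1)/2$ in the first case, and at least $(K+1)/2$ in the second. Thus every request succeeds by its second visit. The purpose of the rule is to join the levels $0$ and $K$, so that the contents diffuse on a circle with $K$ points.

\begin{The}
\label{rule}For this system, under any sequence of stationary distributions,
\[
\frac{1}{N}(n_{0},\ldots,n_{K})\longrightarrow\Big(\frac{1-\sigma}{K},\frac{1}{K},\ldots,\frac{1}{K},\frac{\sigma}{K}\Big)
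\]
in probability as $N\rightarrow\infty$. Consequently $q_{0}+q_{K}\rightarrow1/K$ and
\[
f_{0}+f_{K}\longrightarrow\frac{1-\sigma}{K+1-\sigma}+\frac{\sigma}{K+\sigma}.
\]
\end{The}

\noindent\textbf{Proof:} Each customer causes two moves. Hence the stationary process $n(t)/N$, together with the counts of each kind of move divided by $N$, is tight, and every limit has Lipschitz paths. Let $y(t)$ be a subsequential limit of $n(t)/N$. It is stationary and has $\sum_{k}ky_{k}=C$. The compensated scaled counts are martingales with variance $O(1/N)$ on bounded intervals. So in the limit, first visits of each of the two kinds reach level $k$ at rate $y_{k}$.

Put $z_{0}=z_{K}=y_{0}+y_{K}$ and $z_{k}=y_{k}$ for $0<k<K$, and let $H=\sum_{k=0}^{K-1}z_{k}^{2}$. Consider a positive time at which all limit paths are differentiable. If $\phi_{k}$ is the net rate of moves from level $k$ to level $k+1$, then
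\[
\frac{dH}{dt}=2\sum_{k=0}^{K-1}\phi_{k}(z_{k+1}-z_{k}).
\]
An exceptional move always goes from a level with larger $z$ to a level with smaller $z$. By continuity, exceptional moves contribute a nonpositive amount to each term.

For $1\leq k\leq K-2$, the other moves have net rate $z_{k}-z_{k+1}$. If $y_{0}>0$, all blocked riders go to empty stations, so the other moves from $0$ to $1$ have net rate $y_{0}+y_{K}-y_{1}=z_{0}-z_{1}$. If $y_{0}=0$, then $y_{0}$ is at a minimum and $\phi_{0}=-dy_{0}/dt=0$. The top level is symmetric. Therefore
\[
-\frac{1}{2}\frac{dH}{dt}\geq\sum_{k=1}^{K-2}(z_{k}-z_{k+1})^{2}+\mathbf{1}_{\{y_{0}>0\}}(z_{0}-z_{1})^{2}+\mathbf{1}_{\{y_{K}>0\}}(z_{K-1}-z_{K})^{2}.
\]

Since $EH$ is constant, the right side vanishes almost surely at almost every time. Then $y_{1}=\cdots=y_{K-1}$, and $z_{0}$ has the same value unless $y_{0}=y_{K}=0$. In that last case stations leave level $0$ at rate at most $y_{0}+y_{K}=0$ and enter it at rate at least $y_{1}=1/(K-1)$. This contradicts $dy_{0}/dt=0$. Hence every $z_{k}$ equals $1/K$, and $\sum_{k}ky_{k}=C$ gives $y_{K}=\sigma/K$.

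Poisson arrivals see the stationary state, and a rider sees a state that differs from it at one station. Thus $q_{0}\rightarrow(1-\sigma)/K$ and $q_{K}\rightarrow\sigma/K$. Second visits always succeed, so $f_{0}=q_{0}/(1+q_{0})$ and $f_{K}=q_{K}/(1+q_{K})$. \eop

As $\sigma\rightarrow0$, the limit of $f_{0}+f_{K}$ tends to $1/(K+1)$. With uniform first choices and no trucks, the infimum of the limiting values under guidance therefore lies between $1/(K+2)$ and $1/(K+1)$. Under blind search it is exactly $2/(K+1)$, by Corollary \ref{frontier}.

\section{Numerical Comparison}

The table evaluates the formulas for four capacities, including the value $K=50$ used in \cite{Li}. No trucks are used.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $K=10$ & $K=20$ & $K=30$ & $K=50$\\
\hline
Best blind $f_{0}+f_{K}$, $N\rightarrow\infty$ & 0.1818 & 0.0952 & 0.0645 & 0.0392\\
$q_{0}+q_{K}$ in Theorem \ref{rule}, $N\rightarrow\infty$ & 0.1000 & 0.0500 & 0.0333 & 0.0200\\
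Lower bound on $q_{0}+q_{K}$, $N=1500$ & 0.0903 & 0.0470 & 0.0316 & 0.0190\\
\hline
\end{tabular}
\end{center}
Perfect guidance after a failure is thus worth about as much as doubling the number of docks. The exponential gain in \cite{FG} relies on redirecting riders who have not yet failed.

Theorem \ref{guided} and Remark \ref{uniform} are informative at the size of a real city. The error term of Theorem \ref{main} is not: we have made no attempt to optimize its exponent, and that theorem should be read asymptotically.

\section{Concluding Remarks}

Under Assumptions (1) to (4), the $M/M/1/K$ curve of \cite{Li,FG} is the exact limiting frontier for failed visits. Within this class, no search geometry, travel-time law, patience or demand pattern improves on it. With uniform first choices, guiding the customers who fail can gain a factor of two, and for large $K$ essentially no more. The following questions remain open here:
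\begin{itemize}
\item whether, under constant Poisson demand and blind search, the bound $2/(K+1)$ also holds for the time-averaged proportion of problematic stations, since our bounds concern the proportions seen by visits;
\item which bound holds when trips are short, so that destinations are not dispersed;
\item what the true order of the error in Theorem \ref{main} is; and
\item where the guided optimum of $q_{0}+q_{K}$ lies between $1/(K+1)$ and $1/K$, and how it depends on positive travel times.
\end{itemize}

\end{document}
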